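\documentclass[10pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Lip}{Lip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem*{notation}{Notation}
\newtheorem{definition}{Definition}
\newtheorem{assump}{Assumption}

\begin{document}
\title[Rigidity of continuous feedbacks in games with controlled jumps]{Rigidity of continuous feedbacks in mean-field games\\ with costly controlled jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study one-dimensional mean-field games with non-degenerate Brownian noise in which each player controls the size of her compensated Poisson jumps. Jumps of both signs are available, their cost does not depend on the player's state, and not jumping is the cheapest action. For every real-analytic jump cost with positive second derivative, and for every power cost $|z|^p$ with $p>1$, we prove that an equilibrium feedback which is continuous in the state never jumps. The quadratic cost requires an additional non-flatness condition on the data. For these games, the Lipschitz solution assumed by Benazzoli, Campi and Di Persio therefore exists if and only if the uncontrolled dynamics is an equilibrium. When it is not, feedbacks of the private state with a fixed Lipschitz constant have a Nash error bounded away from zero in all large $n$-player games. For quadratic costs and a large action set, non-flatness still gives a Markovian solution, while without it a strictly monotone game may have none. Analyticity cannot be replaced by any finite degree of smoothness.
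\end{abstract}

\maketitle

\section{Introduction}

This paper is about the regularity of equilibria in a symmetric stochastic differential game whose players choose the size of their own jumps. Benazzoli, Campi and Di Persio \cite{BCD1} proved that a Markovian solution of the limiting game yields approximate Nash equilibria for the $n$-player game, provided that it is Lipschitz in the state. We ask which games have such a solution.

Mean-field games (MFGs) go back to \cite{LL,HMC}. Lipschitz continuity of the equilibrium feedback is the usual way to pass from an MFG to the game with finitely many players. When the control acts on the drift, it can be derived from convexity and smoothness of the data \cite{CD}. Likewise, for controlled diffusions a Markovian solution exists under a convexity condition on the coefficients \cite{La}. It is natural to expect the same for jumps whose cost is smooth and uniformly convex. We show that both expectations fail.

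In the game of \cite{BCD1}, the state of Player $i$ follows
\begin{equation}\label{eq:X}
dX^{i,n}_t=b(t,X^{i,n}_t,\mu^n_t)\,dt+\sigma(t,X^{i,n}_t)\,dW^i_t+\beta(\mu^n_{t-},\eta^i_t)\,d\widetilde N^i_t ,
\end{equation}
where $\eta^i$ is her control, $\mu^n_t$ is the empirical law of the $n$ states, and $\widetilde N^i$ is a compensated Poisson process with intensity $\lambda(t)$. She minimizes
\begin{equation}\label{eq:Jn}
J^{i,n}=\E\Big[\int_0^Tf(t,X^{i,n}_t,\mu^n_t,\eta^i_t)\,dt+g(X^{i,n}_T,\mu^n_T)\Big].
\end{equation}
In the limiting game $\mu^n$ is replaced by a deterministic flow, which must be the law of the optimally controlled state. We take $\sigma$ non-degenerate and
\[
f(t,x,\mu,a)=F(t,x,\mu)+\lambda(t)\,c_{t,\mu}(\beta(\mu,a)).
\]
Here $c_{t,\mu}(z)$ is the price of a jump of size $z$. Jumps of both signs are allowed, and $z=0$ is the cheapest. Since the jumps are compensated, the control amounts to buying a fair gamble.

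Our main result, Theorem \ref{thm:main}, is that \emph{a Markovian solution which is continuous in the state never jumps}. It covers all real-analytic $c$ with $c''>0$ and all powers $|z|^p$, $p>1$. For exactly quadratic $c$ it needs a non-flatness condition; without that condition we still prove that jumping brings no gain. No smallness, monotonicity or uniqueness is assumed. The theorem turns the existence of a Lipschitz solution into one explicit inequality for the uncontrolled McKean--Vlasov diffusion. The inequality fails, for instance, whenever $g$ has a concave kink in $x$, as it does for a bonus paid for beating the average. We complete this result in three ways.
\begin{enumerate}
\item Under the same hypotheses, if the inequality fails, then for every $K$ the profiles of $K$-Lipschitz feedbacks of the private state have a Nash error bounded away from zero as $n\to\infty$. This holds for asymmetric profiles as well (Theorem \ref{thm:n}).
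\item For quadratic costs and a large enough action set, non-flatness implies that a Markovian solution exists (Theorem \ref{thm:ex}). Without non-flatness, a strictly monotone game may have no Markovian solution at all (Proposition \ref{prop:noMarkov}).
\item For every $k$ there is a uniformly convex $C^k$ cost for which some game has a Lipschitz solution that does jump (Proposition \ref{prop:Ck}).
\end{enumerate}

The mechanism can be guessed from a formal expansion. If $V$ is the value function, a small jump $z$ changes the expected future cost by about $\frac12V_{xx}z^2+\frac16V_{xxx}z^3$. Under a symmetric cost, a player therefore jumps where $V$ is concave enough, and she jumps towards greater concavity. The direction must reverse inside that region, where the jump size is not small. The proof has to avoid this expansion, because $V$ need not be smooth and $V_{xxx}$ may degenerate. We prove a selection theorem valid for every $C^1$ function with bounded derivative (Proposition \ref{prop:static}).

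We close with the related literature. Relaxed solutions of MFGs with controlled jumps were constructed in \cite{BCD2}, which also studies Markovian solutions and an explicit interbank model. That model has quadratically growing costs and lies outside our assumptions. The approximation results were extended to graphon games in \cite{ACS}, whose convergence theorems (Theorems 4.1 and 4.6 there) again take a Lipschitz feedback as a hypothesis. For control of the jump size by a single agent, see \cite{BMR}. In the learning model of \cite{Zh}, optimal compensated jumps reverse direction at a threshold. The quadratic case of our selection theorem is close to the theory of Chebyshev sets and functions, where single-valuedness of a proximal map forces convexity \cite{Wa}. In one of the other cases we adapt the classical maximum principle for functions with a mean value property at a single radius. We know of no earlier general obstruction to continuous feedbacks in these games.

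Section \ref{sec:model} describes the games, the assumptions and some standard estimates. Section \ref{sec:main} states and proves the rigidity theorems. Section \ref{sec:ex} contains the existence theorem and the two counterexamples.

\section{A symmetric game with costly jumps}\label{sec:model}

\subsection{The $n$-player game $G_n$ and the mean-field game $G_\infty$}
We work on filtered probability spaces satisfying the usual conditions. The $W^i$ and $N^i$ are independent Brownian motions and Poisson processes with respect to the filtration, and the initial states are independent with law $\chi$. The action set $A$ is a compact interval, and a control is a predictable $A$-valued process. The game $G_n$ is given by \eqref{eq:X}--\eqref{eq:Jn}.

\begin{definition}
A \emph{$K$-feedback} is a Borel map $\gamma\colon[0,T]\times\R\to A$ that is $K$-Lipschitz in $x$. In a profile $(\gamma^1,\dots,\gamma^n)$ of $K$-feedbacks, Player $i$ uses $\eta^i_t=\gamma^i(t,X^{i,n}_{t-})$. The profile is an \emph{$\eps$-Nash equilibrium} if no player can lower her cost by more than $\eps$ by switching to another control while the others keep their feedbacks.
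\end{definition}

Let $d_W$ be the $2$-Wasserstein distance on $\mathcal P^2(\R)$. A \emph{flow} is a continuous map $m\colon[0,T]\to\mathcal P^2(\R)$. For a flow $m$ and a control $\eta$, let
\begin{gather}
dY_t=b(t,Y_t,m_t)\,dt+\sigma(t,Y_t)\,dW_t+\beta(m_t,\eta_t)\,d\widetilde N_t,\qquad Y_0\sim\chi,\label{eq:Y}\\
J^m(\eta)=\E\Big[\int_0^Tf(t,Y_t,m_t,\eta_t)\,dt+g(Y_T,m_T)\Big].\nonumber
\end{gather}
A \emph{solution} of $G_\infty$ is a pair $(\eta,m)$ such that $\eta$ minimizes $J^m$ and $Y_t$ has law $m_t$ for all $t$. The coefficients will be bounded, so requiring $m$ to be continuous is no restriction. A solution is \emph{Markovian} if $\eta_t=\hat\gamma(t,Y_{t-})$ $dt\otimes P$-a.e.\ for a Borel map $\hat\gamma$. We call it \emph{continuous} if $\hat\gamma(t,\cdot)$ is continuous for a.e.\ $t$, and \emph{Lipschitz} if $\hat\gamma$ is a $K$-feedback for some $K$. Assumption 2 of \cite{BCD1} is that a Lipschitz solution exists.

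\subsection{Main assumptions}

\begin{assump}\label{ass:1}
\begin{enumerate}
\item $\chi$ has a finite moment of some order $q>2$. The functions $b,\sigma,\beta,\lambda$ are bounded by $M$. The functions $b,\sigma,f,g$ are $L$-Lipschitz in each of $x$ and $\mu$, and $\beta$ is $L$-Lipschitz in each of $\mu$ and $a$.
\item All data are jointly continuous, $\inf\sigma>0$ and $\lambda>0$.
\item $\beta(\mu,\cdot)$ is strictly increasing, and $0$ is interior to $Z_\mu:=\beta(\mu,A)$. Moreover
\[
f(t,x,\mu,a)=F(t,x,\mu)+\lambda(t)c_{t,\mu}(\beta(\mu,a)),
\]
where $c_{t,\mu}\ge0$ on $Z_\mu$ and $c_{t,\mu}(0)=0$.
\end{enumerate}
\end{assump}

Part (1) is the setting of \cite{BCD1}, and parts (2) and (3) are our additions. Note that $F=\min_af$ is continuous and Lipschitz in $(x,\mu)$.

\begin{definition}\label{def:reg}
Let $Z$ be a compact interval with $0$ in its interior. Let $c\in C^1(Z)$ satisfy $c(0)=0$ and $zc'(z)>0$ for $z\ne0$. We call $c$ \emph{regular} if one of the following holds:
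\begin{enumerate}
\item[(R1)] $c$ is $C^\infty$ near $0$, $c''(0)>0$, and $c^{(k)}(0)\neq0$ for some $k\ge3$;
\item[(R2)] $c$ is even near $0$, and $c'(s)/s$ is strictly monotone on some interval $(0,\delta]$.
\end{enumerate}
We call $c$ \emph{quadratic} if $c(z)=\kappa z^2/2$ on $Z$ for some $\kappa>0$.
\end{definition}

Every real-analytic $c$ with $c(0)=c'(0)=0$ and $c''>0$ is regular or quadratic. So is $|z|^p$ for every $p>1$.

\begin{assump}\label{ass:2}
One of the following holds.
\begin{enumerate}
\item[(a)] Every $c_{t,\mu}$ is regular.
\item[(b)] $c_{t,\mu}(z)=\kappa z^2/2$ for a constant $\kappa>0$, and the data are \emph{non-flat}: for all $t,\mu$ and all $\alpha,\alpha'\in\R$, the set
\[
\Big\{x:\ \partial_x\Big[F(t,x,\mu)+(\alpha-\kappa x)\,b(t,x,\mu)-\frac\kappa2\sigma(t,x)^2\Big]=\alpha'\Big\}
\]
has Lebesgue measure zero.
\end{enumerate}
\end{assump}

If $b$ and $\sigma$ do not depend on $x$, non-flatness says that the level sets of $\partial_xF(t,\cdot,\mu)$ are null. This holds when each $F(t,\cdot,\mu)$ is strictly convex, or real-analytic and not affine.

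\subsection{Estimates for the state process and the value function}
Assumption \ref{ass:1} is in force in this subsection. Constants $C$ do not depend on the flow or on the control.

\begin{notation}
We set $\cO=(0,T)\times\R$ and $\cL^m=b(t,x,m_t)\partial_x+\frac12\sigma(t,x)^2\partial_{xx}$. The transition operators of $\cL^m$ are $P^m_{t,s}$. The space $\cW$ consists of the continuous functions on $[0,T]\times\R$ that are uniformly Lipschitz in $x$ and lie in $W^{1,2}_{p,\mathrm{loc}}(\cO)$ for all $p<\infty$. Their $x$-derivative is continuous on $\cO$. Finally,
\[
D_zv(x)=v(x+z)-v(x)-zv'(x),\qquad H^m[u](t,x)=\min_{z\in Z_{m_t}}\big\{c_{t,m_t}(z)+D_zu(t,x)\big\}.
\]
\end{notation}

We use the following classical facts.
\begin{enumerate}
\item[(F1)] $\Lip(P^m_{t,s}\phi)\le C\Lip\phi$ and $\Lip(P^m_{t,s}\phi)\le C(s-t)^{-1/2}\|\phi\|_\infty$. The second bound follows from \cite{EL} by mollifying the coefficients.
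\item[(F2)] Let $\phi$ be Lipschitz, and let $h$ be the sum of a bounded Borel function and a continuous function uniformly Lipschitz in $x$. Then $u(t)=P^m_{t,T}\phi+\int_t^TP^m_{t,s}h(s)\,ds$ lies in $\cW$ and solves $u_t+\cL^mu+h=0$ a.e. On compact subsets of $\cO$, the $W^{1,2}_p$ norm of a function $u$ is bounded by a constant times the $L^p$ norms of $u$ and $u_t+\cL^mu$ on a neighbourhood \cite{Kr2}.
\item[(F3)] Let $U$ be a continuous It\^o process with bounded drift, and with volatility bounded above and away from zero. Then $\E\int_0^T|h(t,U_t)|\,dt\le C\|h\|_{L^2(\cO)}$, and It\^o's formula holds locally in $\cO$ for functions in $\cW$ \cite[Chapter 2]{Kr1}.
\item[(F4)] An SDE with volatility $\sigma$ and a bounded Borel drift has a unique strong solution \cite{Ve}. With zero drift, its law at any positive time has full support \cite{SV}.
\end{enumerate}
Applying (F4) between consecutive jumps, we see that every Borel feedback defines a unique state process and hence a control. Since the coefficients are bounded, there is a constant $C_0$ such that the marginal laws of any solution of \eqref{eq:Y} form an element of
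\[
\cK=\Big\{m:\ m_0=\chi,\ \ \int|x|^q\,dm_t\le C_0,\ \ d_W(m_t,m_s)^2\le C_0|t-s|\ \text{ for all }s,t\Big\}.
\]
This set is convex, and it is compact for the distance $\sup_td_W$ by the Arzel\`a--Ascoli theorem.

\begin{lemma}\label{lem:law}
Let $\nu_t$ be the law of $U_t$, where $dU_t=\sigma(t,U_t)\,dW_t$ and $U_0\sim\chi$. Every solution of \eqref{eq:Y} satisfies
\[
P(Y_t\in E)\ge C^{-1}\nu_t(E)^2,\qquad \E\int_0^T|h(t,Y_t)|\,dt\le C\|h\|_{L^2(\cO)}
\]
for all Borel $E$ and $h$. In particular, $Y_t$ has full support for $t>0$.
\end{lemma}

\begin{proof}
Let $\vartheta=(\lambda\beta-b)/\sigma$, evaluated along $(Y,\eta)$. The stochastic exponential of $\int\vartheta\,dW-\widetilde N$ is
\[
\mathcal E_t=\exp\Big(\int_0^t\vartheta\,dW-\frac12\int_0^t\vartheta^2ds+\int_0^t\lambda\,ds\Big)\mathbf 1_{\{N_t=0\}}.
\]
It is a martingale with $\E\mathcal E_t^2\le C$. Under $\mathcal E_t\cdot P$ there is no jump up to time $t$, and $Y_t$ has law $\nu_t$ by Girsanov's theorem. The first bound follows from the Cauchy--Schwarz inequality.

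For the second, apply (F3) conditionally at time $0$ and at each jump time, to the process obtained by deleting the later jumps. Summing multiplies the constant by at most $1+\E N_T$.
\end{proof}

\begin{lemma}\label{lem:HJB}
For every flow $m$ there is a unique $V=V^m\in\cW$ such that
\begin{equation}\label{eq:HJB}
V_t+\cL^mV+F(t,x,m_t)+\lambda H^m[V]=0\ \text{ a.e.},\qquad V(T,\cdot)=g(\cdot,m_T).
\end{equation}
Put $R^m(t,x,a)=c_{t,m_t}(z)+D_zV(t,x)-H^m[V](t,x)$, where $z=\beta(m_t,a)$. Then $R^m$ is continuous and non-negative on $\cO\times A$, and every control satisfies
\begin{equation}\label{eq:regret}
J^m(\eta)-\inf J^m=\E\int_0^T\lambda(t)R^m(t,Y_t,\eta_t)\,dt .
\end{equation}
Moreover $|V_x|\le\Lambda:=L(1+T)e^{(L+L^2/2)T}$. If $\sup_td_W(m^k_t,m_t)\to0$, then $V^{m^k}\to V^m$ and $V_x^{m^k}\to V^m_x$ locally uniformly on $\cO$.
\end{lemma}

\begin{proof}
For a bounded Borel function $h$, set
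\[
u^h(t)=P^m_{t,T}g(\cdot,m_T)+\int_t^TP^m_{t,s}\big[F(s,\cdot,m_s)+h(s)\big]\,ds.
\]
We have $|D_zv|\le2M\|v'\|_\infty$. By (F1), the map $h\mapsto\lambda H^m[u^h]$ therefore preserves bounded Borel functions, and it has Lipschitz constant at most $Cr^{-1/2}$ for the norm $\sup_\cO e^{-r(T-t)}|h|$. For large $r$ it has a fixed point, which gives a solution $V$ of \eqref{eq:HJB} by (F2).

For any solution $V\in\cW$, It\^o's formula between jumps shows that $J^m(\eta)-\int V(0,\cdot)\,d\chi$ equals the right-hand side of \eqref{eq:regret}. That side vanishes for the Borel feedback
\begin{equation}\label{eq:gm}
\gamma^m(t,x)=\min\{a\in A:R^m(t,x,a)=0\}.
\end{equation}
This proves \eqref{eq:regret}. The same argument started from $(t,x)$ identifies $V$ with the value function, so $V$ is unique.

Two states driven by the same control have the same jump term. Their mean square distance thus grows by a factor of at most $e^{(2L+L^2)T}$, which gives $|V_x|\le\Lambda$. Using the same control against two flows gives $|V^{m^k}-V^m|\le C\sup_td_W(m^k_t,m_t)$. Finally, the functions $V^{m^k}_x$ are locally equicontinuous by (F2) and the Sobolev embedding, so they converge as well.
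\end{proof}

\section{Rigidity of continuous Markovian equilibria}\label{sec:main}

Let $m^0$ be the flow of the uncontrolled McKean--Vlasov equation, that is, of \eqref{eq:Y} without the jump term and with $m_t$ equal to the law of $Y_t$. It is unique by the Lipschitz assumptions. The cost of never jumping is
\[
v^0(t)=P^{m^0}_{t,T}g(\cdot,m^0_T)+\int_t^TP^{m^0}_{t,s}F(s,\cdot,m^0_s)\,ds.
\]
Consider the condition
\begin{equation}\label{eq:C}
c_{t,m^0_t}(z)+D_zv^0(t,x)\ge0\qquad\text{for all }(t,x)\in\cO\text{ and }z\in Z_{m^0_t}.\tag{C}
\end{equation}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:1} and \ref{ass:2} hold. Every continuous Markovian solution $(\hat\gamma,m)$ of $G_\infty$ satisfies $m=m^0$ and
\[
\beta(m_t,\hat\gamma(t,x))=0\qquad\text{for a.e.\ $t$ and all $x$}.
\]
The following are equivalent: \emph{(i)} there is a continuous solution; \emph{(ii)} there is a Lipschitz solution; \emph{(iii)} condition \eqref{eq:C} holds.

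If, instead of Assumption \ref{ass:2}, we only assume that each $c_{t,\mu}$ is regular or quadratic, then never jumping is still a best response to the flow of any continuous solution.
\end{theorem}

\begin{theorem}\label{thm:n}
Let Assumptions \ref{ass:1} and \ref{ass:2} hold, and fix $K$. Suppose that, along a sequence $n\to\infty$, the game $G_n$ has an $\eps_n$-Nash equilibrium $(\gamma^{1,n},\dots,\gamma^{n,n})$ in $K$-feedbacks, with $\eps_n\to0$. Then \eqref{eq:C} holds and
\begin{equation}\label{eq:nojump}
\max_{i\le n}\ \E\int_0^T\beta\big(\mu^n_t,\gamma^{i,n}(t,X^{i,n}_t)\big)^2dt\longrightarrow0 .
\end{equation}
Hence, if \eqref{eq:C} fails, there are $\eps_K>0$ and $n_K$ such that no $G_n$ with $n\ge n_K$ has an $\eps_K$-Nash equilibrium in $K$-feedbacks.
\end{theorem}

Conversely, if \eqref{eq:C} holds, then such $\eps_n$-Nash equilibria exist, by Theorem \ref{thm:main} and \cite[Theorem 3.1]{BCD1}.

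\begin{remark}\label{rem:kink}
Add the inequalities \eqref{eq:C} for $z$ and $-z$, and let $t\to T$. With $g_0=g(\cdot,m^0_T)$ we get, for small $z$,
\[
g_0(x+z)+g_0(x-z)-2g_0(x)\ge-c_{T,m^0_T}(z)-c_{T,m^0_T}(-z).
\]
Under Assumption \ref{ass:2} the right-hand side is $o(|z|)$. So \eqref{eq:C} fails if the left derivative of $g_0$ exceeds its right derivative at some point. An example is $g(x,\mu)=-(x-\int y\,\mu(dy))^+$. For this terminal cost, no game satisfying Assumptions \ref{ass:1} and \ref{ass:2} has a continuous solution, however short the horizon or expensive the jumps.
\end{remark}

Both theorems rest on the following deterministic statement.

\begin{proposition}\label{prop:static}
Let $v\in C^1(\R)$ have a bounded derivative, and let $c$ be regular or quadratic on $Z$. Let $\zeta\colon\R\to Z$ be continuous, and suppose that $\zeta(x)$ minimizes $z\mapsto c(z)+D_zv(x)$ over $Z$ for every $x$.
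\begin{enumerate}
\item If $c$ is regular, then $\zeta\equiv0$.
\item If $c(z)=\kappa z^2/2$, then the minimum is $0$ for every $x$, and $y\mapsto v'(y)+\kappa y$ is constant between $x$ and $x+\zeta(x)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $G(x,z)=-c(z)-D_zv(x)$ for the gain from a jump, and $\tau(x)=x+\zeta(x)$ for the target. Thus $\zeta(x)$ maximizes $G(x,\cdot)$, and $G(x,\zeta(x))\ge G(x,0)=0$. The first-order condition is
\begin{equation}\label{eq:foc}
v'(x)-v'(\tau(x))\ge c'(\zeta(x))\qquad\text{if }\zeta(x)>0,
\end{equation}
with equality when $\zeta(x)$ is interior to $Z$. The hypotheses are invariant under translations in $x$ and under the reflection $(x,z)\mapsto(-x,-z)$.

\smallskip
\emph{Step 1. If $c'(s)\ge\kappa_0s$ for all positive $s\in Z$, with $\kappa_0>0$, then every component $(l,r)$ of $\{\zeta>0\}$ is bounded.}
Take $x_0\in(l,r)$ and set $x_{j+1}=\tau(x_j)$ as long as $x_j<r$. Either some $x_j$ is at least $r$, or $x_j\uparrow r$, because a finite limit is a zero of $\zeta$. Summing \eqref{eq:foc} gives $\kappa_0(x_j-x_0)\le2\|v'\|_\infty$. Hence $r-l\le2\|v'\|_\infty/\kappa_0$.

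\smallskip
In Steps 2 to 5, $c$ is regular. By reflection it suffices to show that $\{\zeta>0\}$ is empty, so suppose that it has a component $(l,r)$. Fix $\delta>0$ such that $[-\delta,\delta]$ is interior to $Z$ and $c'(s)/s$ is strictly monotone on $(0,\delta]$. Under (R1) this is possible by Taylor's formula.

\smallskip
\emph{Step 2. The case where $c'(s)/s$ decreases.}
Step 1 applies, so $l$ is finite and we may take $l=0$. Then $\zeta(0)=0$. Hence $d(y):=c(y)+D_yv(0)$ is non-negative on $Z$, and $d(0)=d'(0)=0$.

Let $0<y<\min(r,\delta)$. Since $\tau(0)=0<y<\tau(y)$, there is $x\in(0,y)$ with $\tau(x)=y$. Equality holds in \eqref{eq:foc}, so
\[
d'(y)-d'(x)=c'(y)-c'(x)-c'(y-x)<0,
\]
where the sign comes from the strict decrease of $c'(s)/s$. Repeating this gives a decreasing sequence $y=y_0>y_1>\dots>0$ with $\tau(y_{j+1})=y_j$, along which $d'$ strictly increases. Its limit is a zero of $\zeta$, hence equal to $0$. Therefore $d'(y)<d'(0)=0$ for all small $y>0$. This contradicts $d\ge0$.

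\smallskip
\emph{Step 3. The case where $c'(s)/s$ increases: a mean value inequality.}
Put
\[
\kappa=\lim_{s\downarrow0}\frac{c'(s)}s\ge0,\qquad\rho(z)=c(z)-\frac\kappa2z^2,\qquad w(x)=-v'(x)-\kappa x .
\]
Then
\begin{equation}\label{eq:G}
G(x,z)=\int_0^z\big[w(x+s)-w(x)\big]\,ds-\rho(z).
\end{equation}
The function $\omega(s):=\rho(s)/s^2=\int_0^1u\,\frac{\rho'(us)}{us}\,du$ is positive and increasing on $(0,\delta]$, and $\omega(0+)=0$. After reducing $\delta$, there is $\theta\ge0$ such that
\begin{equation}\label{eq:bal}
\rho(-s)\le(1+\theta s)\rho(s),\qquad0<s\le\delta .
\end{equation}
Indeed, under (R2) we take $\theta=0$. Under (R1) we have $\rho(z)=c_kz^k+O(|z|^{k+1})$ for some $k\ge3$, with $c_k>0$. So $\rho(-s)\le\rho(s)+O(s^{k+1})$, whatever the parity of $k$.

Suppose that $a:=\zeta(x)\in(0,\delta]$, and set
\[
I_+=\int_0^a[w(x+s)-w(x)]\,ds,\qquad I_-=\int_0^a[w(x)-w(x-s)]\,ds .
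\]
Comparing the jump $a$ with $0$ gives $\rho(a)\le I_+$. Comparing it with $-a$ gives $I_--\rho(-a)\le I_+-\rho(a)$. By \eqref{eq:bal},
\begin{equation}\label{eq:mean}
I_-\le(1+\theta a)\,I_+ .
\end{equation}

\smallskip
\emph{Step 4. In the case of Step 3, $r$ is finite.}
If $\kappa>0$, this follows from Step 1. If $\kappa=0$, then (R2) holds, $\theta=0$, and $w=-v'$ is bounded. Suppose, after a translation, that $\zeta>0$ on $[0,\infty)$. By \eqref{eq:foc}, $w$ does not attain its supremum $w^*$ over $[0,\infty)$.

Let $x_\epsilon$ maximize $w(x)-\epsilon\sqrt x$ over $[0,\infty)$. As $\epsilon\downarrow0$ we have $w(x_\epsilon)\to w^*$, and hence $x_\epsilon\to\infty$. Also $c'(\zeta(x_\epsilon))\le w^*-w(x_\epsilon)$, so $\zeta(x_\epsilon)\to0$. For small $\epsilon$, at $x=x_\epsilon$,
\[
I_+-I_-\le\epsilon\int_0^a\big[\sqrt{x+s}+\sqrt{x-s}-2\sqrt x\,\big]\,ds<0 .
\]
This contradicts \eqref{eq:mean}.

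\smallskip
\emph{Step 5. In the case of Step 3, $r$ cannot be finite.}
Translate so that $r=0$, and subtract a constant from $w$ so that $w(0)=0$. This does not affect \eqref{eq:G}. Choose $\ell>0$ such that $0<\zeta\le\delta$ on $[-\ell,0)$. Since $\zeta(0)=0$,
\begin{equation}\label{eq:at0}
\int_0^yw\le\rho(y),\qquad|y|\le\delta .
\end{equation}

We first control the jumps that cross $0$. Suppose that $0<h\le\ell$ and $\tau(-h)=k>0$. The inequality $G(-h,h+k)\ge G(-h,h)$, together with \eqref{eq:at0} and the monotonicity of $\omega$, gives
\[
-k\,w(-h)\ge\rho(h+k)-\rho(h)-\rho(k)\ge2hk\,\omega(k).
\]
Thus
\begin{equation}\label{eq:cross}
\tau(-h)=k>0\quad\Longrightarrow\quad w(-h)\le-2h\,\omega(k)<0 .
\end{equation}
It follows that $w<0$ on $[-\ell,0)$. Otherwise $w$ would attain its maximum over $[-\ell,0]$ at some $x<0$, with $w(x)\ge0$. Then $\tau(x)\le0$ by \eqref{eq:cross}, and $G(x,\zeta(x))\le-\rho(\zeta(x))<0$, which is impossible.

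Now we touch $w$ from above with a parabola. Let $B=3\theta+1$ and $\phi(y)=\epsilon(y-By^2)$, where $\epsilon>0$. The maximum of $w-\phi$ over $[-\ell,0]$ is positive. If it were not, we would have $w(y)\le\epsilon y$ there, and \eqref{eq:at0} would give $\epsilon s^2/2\le\rho(-s)$ for small $s>0$. This is excluded by \eqref{eq:bal} and $\omega(0+)=0$.

So the maximum is attained at a point $-h<0$, and $\phi(-h)<w(-h)<0$. As $\epsilon\downarrow0$ we get $w(-h)\to0$, hence $h\to0$ and $a:=\zeta(-h)\to0$. Fix $\epsilon$ so small that $h+a\le\ell$ and $2Bh\le1$. We have
\[
\phi(-h\pm s)-\phi(-h)=\pm\epsilon(1+2Bh)s-\epsilon Bs^2,
\]
and $w(y)-w(-h)\le\phi(y)-\phi(-h)$ on $[-\ell,0]$. For $y>0$ the last inequality holds once we add $w(y)-\phi(y)$ to its right-hand side. Put $S=\epsilon(1+2Bh)a^2/2$ and $k=(a-h)^+$. Then, at $x=-h$,
\[
I_-\ge S+\frac{\epsilon Ba^3}3,\qquad I_+\le S-\frac{\epsilon Ba^3}3+\int_0^k(w-\phi).
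\]
If $k>0$, then \eqref{eq:cross} gives $2\omega(k)\le-\phi(-h)/h=\epsilon(1+Bh)$. By \eqref{eq:at0} and $a=h+k$,
\[
\int_0^k(w-\phi)\le\frac{\epsilon(1+Bh)k^2}2-\epsilon\Big(\frac{k^2}2-\frac{Bk^3}3\Big)=\epsilon B\Big(\frac{hk^2}2+\frac{k^3}3\Big)\le\frac{\epsilon Ba^3}3 .
\]
So $I_+\le S$, whether or not $k>0$. Now \eqref{eq:mean} yields $\epsilon Ba^3/3\le\theta aS\le\epsilon\theta a^3$, which contradicts the choice of $B$. This proves (1).

\smallskip
\emph{Step 6. The quadratic case.}
Formula \eqref{eq:G} holds with $\rho=0$. The function $\Gamma(x)=G(x,\zeta(x))$ is continuous and non-negative. Suppose that $\Gamma(x_0)>0$. By reflection we may assume that $\zeta(x_0)>0$. By Step 1, $\Gamma$ has a first zero to the right of $x_0$. Translate this zero to $0$ and normalize $w(0)=0$. Then $\Gamma>0$ and $\zeta>0$ on $[x_0,0)$, and $\int_0^yw=G(0,y)\le0$ for all $y\in Z$.

Take $0<\ell\le|x_0|$ with $\pm\ell\in Z$. Since $\int_{-\ell}^0w\ge0$, the maximum of $w$ over $[-\ell,0]$ is attained at some $x<0$, and $w(x)\ge0$. For $y\in(x,0]$, \eqref{eq:G} gives $G(x,y-x)\le0$. For a feasible target $y>0$ we have $y\in Z$, and
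\[
G(x,y-x)=G(x,-x)+G(0,y)-y\,w(x)\le0 .
\]
This contradicts $\Gamma(x)>0$. Hence $\Gamma\equiv0$.

Put $\Phi(x)=v(x)+\kappa x^2/2$, so that $D_z\Phi(x)=-G(x,z)\ge0$. For small $|z|$,
\[
z\big(\Phi'(x+z)-\Phi'(x)\big)=D_z\Phi(x)+D_{-z}\Phi(x+z)\ge0 .
\]
Thus $\Phi$ is convex. Since $D_{\zeta(x)}\Phi(x)=0$, it is affine between $x$ and $\tau(x)$. This proves (2).
\end{proof}

The non-flatness condition excludes the affine pieces left open in the quadratic case. The second alternative below will be used in Section \ref{sec:ex}.

\begin{proposition}\label{prop:flat}
Let Assumptions \ref{ass:1} and \ref{ass:2}(b) hold. Let $m$ be a flow, $V=V^m$ and $u=V_x+\kappa x$. For a.e.\ $t$ the following is true. If either $H^m[V](t,\cdot)\equiv0$ or $Z_{m_t}\supset[-2\Lambda/\kappa,2\Lambda/\kappa]$, then every level set of $u(t,\cdot)$ is Lebesgue-null.
\end{proposition}

\begin{proof}
Write $H=H^m[V]$. We have
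\[
|H(t,x)-H(t,y)|\le2\Lambda|x-y|+M|V_x(t,x)-V_x(t,y)|,
\]
so $H_x\in L^p_{\mathrm{loc}}(\cO)$ for all $p<\infty$. Take difference quotients in $x$ in \eqref{eq:HJB}. As $b$, $\sigma$ and $F$ are Lipschitz, $\partial_t+\cL^m$ maps the difference quotients of $V$ to a bounded family in $L^p_{\mathrm{loc}}(\cO)$. By (F2), $u\in W^{1,2}_{p,\mathrm{loc}}(\cO)$, and
\begin{equation}\label{eq:u}
u_t+\partial_x\Big[F+(u-\kappa x)b+\frac{\sigma^2}2(u_x-\kappa)\Big]+\lambda H_x=0\quad\text{a.e.}
\end{equation}

For a.e.\ pair $(x,y)$, the function $t\mapsto u(t,x)-u(t,y)$ is locally absolutely continuous, so its derivative vanishes a.e.\ on its zero set. By Fubini's theorem, a.e.\ $t$ has the property that
\begin{equation}\label{eq:pair}
u(t,x)=u(t,y)\ \Longrightarrow\ u_t(t,x)=u_t(t,y)\qquad\text{for a.e.\ }(x,y).
\end{equation}
Fix such a $t$, for which also $u(t,\cdot)\in W^{2}_{2,\mathrm{loc}}(\R)$ and \eqref{eq:u} holds for a.e.\ $x$.

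Suppose that $E=\{u(t,\cdot)=\alpha\}$ has positive measure. Then $u_x=u_{xx}=0$ a.e.\ on $E$. By \eqref{eq:pair}, $u_t(t,\cdot)$ is a.e.\ constant on $E$.

We claim that $H_x=0$ a.e.\ on $E$. This is clear under the first alternative. For the second, note that every minimizer of $\kappa z^2/2+D_zV(t,x)$ over $\R$ satisfies
\[
\kappa|z|=|V_x(t,x+z)-V_x(t,x)|\le2\Lambda,
\]
so the constraint on $z$ can be dropped. With $\Phi=V(t,\cdot)+\kappa x^2/2$, we get for $x\in E$
\begin{equation}\label{eq:tilt}
H(t,x)=\min_{y\in\R}\{\Phi(y)-\alpha y\}-\Phi(x)+\alpha x .
\end{equation}
The right-hand side has derivative $\alpha-u(t,x)=0$ at the points of $E$, which proves the claim.

Now \eqref{eq:u} shows that $\partial_x[F+(\alpha-\kappa x)b-\kappa\sigma^2/2]$ is a.e.\ constant on $E$. This contradicts non-flatness.
\end{proof}

Together, Propositions \ref{prop:static} and \ref{prop:flat} give the following under Assumptions \ref{ass:1} and \ref{ass:2}. For every flow $m$, for a.e.\ $t$, and for every continuous $\bar\gamma\colon\R\to A$,
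\begin{equation}\label{eq:key}
R^m(t,\cdot,\bar\gamma(\cdot))\equiv0\quad\Longrightarrow\quad H^m[V^m](t,\cdot)\equiv0\ \text{ and }\ \beta(m_t,\bar\gamma(\cdot))\equiv0 .
\end{equation}
The first conclusion only requires $c_{t,m_t}$ to be regular or quadratic.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $(\hat\gamma,m)$ be a continuous solution. By \eqref{eq:regret},
\[
\int R^m(t,x,\hat\gamma(t,x))\,m_t(dx)=0\qquad\text{for a.e.\ }t.
\]
The integrand is continuous and non-negative, and $m_t$ has full support by Lemma \ref{lem:law}. So the integrand vanishes identically. By \eqref{eq:key} and continuity, $H^m[V^m]=0$ on $\cO$. In view of \eqref{eq:regret}, never jumping is then optimal. This is the last assertion of the theorem.

Under Assumption \ref{ass:2}, \eqref{eq:key} also shows that the jump term vanishes, so $m=m^0$. Since $H^m[V^m]=0$, we have $V^m=v^0$, and the identity $H^{m^0}[v^0]=0$ is exactly \eqref{eq:C}. Thus (i) implies (iii).

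If \eqref{eq:C} holds, then $v^0$ solves \eqref{eq:HJB} for the flow $m^0$. The feedback $\hat\gamma(t,x)=\beta(m^0_t,\cdot)^{-1}(0)$ is then optimal and generates $m^0$. It does not depend on $x$, so (ii) holds. Finally, (ii) trivially implies (i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:n}]
\emph{Step 1. Comparison with the limit problem.} We use the standard coupling argument, as in \cite{BCD1}. Let $Y^{1,n},\dots,Y^{n,n}$ solve \eqref{eq:X} with the feedbacks $\gamma^{i,n}$, but with $\mu^n_t$ replaced by the average $m^n_t$ of the laws of the $Y^{i,n}_t$. This McKean--Vlasov system has Lipschitz coefficients. Its components are independent, and $m^n\in\cK$ by convexity.

Let $\bar\mu^n_t$ be the empirical law of the $Y^{i,n}_t$, and let $\Theta$ be the distribution function of $m^n_t$. The distribution function of $\bar\mu^n_t$ has mean $\Theta$ and variance at most $\Theta(1-\Theta)/n$. So the expected $1$-Wasserstein distance between $\bar\mu^n_t$ and $m^n_t$ is at most
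\[
n^{-1/2}\int_\R\sqrt{\Theta(1-\Theta)}\,dx\le Cn^{-1/2},
\]
where we used $q>2$. H\"older's inequality for the quantile functions and the $q$-th moment bound then give $\sup_t\E\,d_W(\bar\mu^n_t,m^n_t)^2\to0$.

Let Player $i$ use an arbitrary control $\eta$, and put $e_j(t)=\E|X^{j,n}_t-Y^{j,n}_t|^2$. Then $e_i\le C$, and
\begin{gather*}
e_j(t)\le C_K\int_0^t\big(e_j(s)+\E\,d_W(\mu^n_s,m^n_s)^2\big)\,ds\qquad(j\ne i),\\
\E\,d_W(\mu^n_t,m^n_t)^2\le\frac2n\sum_je_j(t)+2\,\E\,d_W(\bar\mu^n_t,m^n_t)^2 .
\end{gather*}
It suffices to prove the theorem along a subsequence of an arbitrary subsequence. We may therefore assume that $m^n\to m$ in $\cK$. Gronwall's lemma gives $\sup_t\E\,d_W(\mu^n_t,m_t)^2\to0$, uniformly in $i$ and $\eta$.

Let $Y^\eta$ solve \eqref{eq:Y} with the flow $m$, the control $\eta$, and the noise and initial state of Player $i$. A second use of Gronwall's lemma gives, again uniformly,
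\begin{equation}\label{eq:close}
\sup_t\E|X^{i,n}_t-Y^\eta_t|^2\to0,\qquad|J^{i,n}-J^m(\eta)|\to0 .
\end{equation}

\emph{Step 2. The jumps vanish.} Relabel the players so that Player $1$ attains the maximum in \eqref{eq:nojump}. Let $\eta^n_t=\gamma^{1,n}(t,X^{1,n}_{t-})$ be her equilibrium control. She could deviate to a control that is optimal for $J^m$. So \eqref{eq:close} and the $\eps_n$-Nash property give $J^m(\eta^n)\to\inf J^m$. By \eqref{eq:regret}, along a further subsequence,
\begin{equation}\label{eq:Rn}
\E\,R^m\big(t,Y^{\eta^n}_t,\gamma^{1,n}(t,X^{1,n}_t)\big)\to0\qquad\text{for a.e.\ }t .
\end{equation}

Fix such a $t\in(0,T)$ at which \eqref{eq:key} holds. The maps $\gamma^{1,n}(t,\cdot)$ are relatively compact for locally uniform convergence. Let $\bar\gamma$ be the limit of a subsequence, and suppose that $R^m(t,x_0,\bar\gamma(x_0))>0$. Then $R^m(t,y,\gamma^{1,n}(t,x))$ is bounded away from zero for $x,y$ near $x_0$ and for large $n$ in that subsequence. By Lemma \ref{lem:law} and \eqref{eq:close}, the probability that both $X^{1,n}_t$ and $Y^{\eta^n}_t$ are near $x_0$ is also bounded away from zero. This contradicts \eqref{eq:Rn}.

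Hence \eqref{eq:key} applies to every limit point $\bar\gamma$. We obtain $H^m[V^m](t,\cdot)=0$, and $\beta(m_t,\gamma^{1,n}(t,\cdot))\to0$ locally uniformly. Tightness of $X^{1,n}_t$, dominated convergence and the Lipschitz continuity of $\beta$ now give \eqref{eq:nojump}.

\emph{Step 3. Identification of the limit.} Let $\bar Y^i$ be the state of Player $i$ when she faces the flow $m$ and never jumps. These processes are i.i.d. By \eqref{eq:nojump} and Gronwall's lemma, $\max_i\E|X^{i,n}_t-\bar Y^i_t|^2\to0$. Since $\mu^n_t\to m_t$, the law of $\bar Y^1_t$ is $m_t$. Thus $m=m^0$. As in the previous proof, $H^m[V^m]=0$ then gives \eqref{eq:C}.
\end{proof}

\section{Discontinuous solutions and the role of the assumptions}\label{sec:ex}

When \eqref{eq:C} fails, a Markovian solution can only be discontinuous. For quadratic costs we can prove that one exists.

\begin{theorem}\label{thm:ex}
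Let Assumptions \ref{ass:1} and \ref{ass:2}(b) hold. Suppose that $Z_\mu\supset[-2\Lambda/\kappa,2\Lambda/\kappa]$ for all $\mu$, where $\Lambda=L(1+T)e^{(L+L^2/2)T}$. Then $G_\infty$ has a solution, and every solution is Markovian.
\end{theorem}

\begin{proof}
Fix a flow $m$, and let $\Phi=V^m(t,\cdot)+\kappa x^2/2$. As in \eqref{eq:tilt}, the optimal targets from $x$ are the minimizers over $\R$ of $\Phi(y)-\alpha y$, where $\alpha=\Phi'(x)$. If $\alpha<\alpha'$, no minimizer for $\alpha$ exceeds a minimizer for $\alpha'$. Hence only countably many $\alpha$ have more than one minimizer. By Proposition \ref{prop:flat}, the optimal jump is unique at a.e.\ point of $\cO$. By \eqref{eq:regret} and Lemma \ref{lem:law}, every optimal control equals $\gamma^m(t,Y_{t-})$ a.e., with $\gamma^m$ as in \eqref{eq:gm}. This proves the second assertion.

Let $\Psi(m)\in\cK$ be the flow of the state controlled by $\gamma^m$. We show that $\Psi$ is continuous on $\cK$. Let $m^k\to m$. Denote by $\zeta^k,\zeta$ the optimal jump sizes, as functions on $\cO$, and by $Y^k,Y$ the optimal states. By Lemma \ref{lem:HJB}, $\zeta^k\to\zeta$ wherever the optimal jump for $m$ is unique, and hence a.e.

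Fix $s\le T$ and a $1$-Lipschitz function $\phi$. The contraction argument of Lemma \ref{lem:HJB} solves the linear problem
\[
\psi_t+\cL^m\psi+\lambda D_{\zeta(t,x)}\psi=0\quad\text{on }(0,s)\times\R,\qquad\psi(s,\cdot)=\phi,
\]
with $|\psi_x|\le C$ uniformly in $s$ and $\phi$. It\^o's formula along $Y^k$ and along $Y$ gives
\[
|\E\phi(Y^k_s)-\E\phi(Y_s)|\le C\sup_td_W(m^k_t,m_t)+C\,\E\int_0^T|\zeta^k-\zeta|(t,Y^k_t)\,dt .
\]
The last term tends to zero: use Lemma \ref{lem:law} on bounded sets of $x$, and the moment bound outside them. So $\Psi(m^k)\to\Psi(m)$ in the bounded Lipschitz norm, uniformly in time. On the compact set $\cK$ this norm induces the given topology. Schauder's theorem provides a fixed point of $\Psi$, which is a solution.
\end{proof}

For example, take $b=0$, $\sigma=\lambda=\kappa=1$, $\beta(\mu,a)=a$, $F=\sqrt{1+x^2}$, the terminal cost of Remark \ref{rem:kink}, and a large symmetric interval $A$. This game has a Markovian solution but no continuous one, and the lower bound of Theorem \ref{thm:n} applies to it.

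In the two remaining results we take $b=0$, $\sigma=\lambda=1$ and $\beta(\mu,a)=a$, and $c$ does not depend on $(t,\mu)$. We write $H[v](x)=\min_{z\in A}\{c(z)+D_zv(x)\}$. Suppose that $v'$ and $v''$ are bounded and $v''$ is Lipschitz. Then
\begin{equation}\label{eq:rev}
F_v:=-\tfrac12v''-H[v]
\end{equation}
is Lipschitz, and $V=v$ solves \eqref{eq:HJB} for the data $F=F_v$, $g=v$.

\begin{proposition}\label{prop:noMarkov}
There is a game satisfying all the hypotheses of Theorem \ref{thm:ex} except non-flatness, with a strictly Lasry--Lions monotone running cost, that has no Markovian solution.
\end{proposition}

\begin{proof}
Let $c(z)=z^2/2$ and $I=[-\frac12,\frac12]$. Choose a smooth even function $\Phi$ with
\[
\Phi'=0\ \text{ on }I,\qquad\Phi'<0\ \text{ on }(\tfrac12,1),\qquad\Phi'(x)=x-1\ \text{ for }x\ge\tfrac34 .
\]
Put $v=\Phi-x^2/2$ and $A=[-\bar a,\bar a]$, with $\bar a\ge2\|v'\|_\infty$. The constraint is then inactive, so $F_v$ does not depend on $\bar a$, and we may take $\bar a$ as large as Theorem \ref{thm:ex} requires.

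If $\Phi'(x)\ne0$, the unique optimal target from $x$ is $\Phi'(x)+\operatorname{sgn}\Phi'(x)$. On $I\cup\{\pm1\}$ the optimal targets are exactly $1$ and $-1$. Let $\zeta^+$ and $\zeta^-$ be the optimal feedbacks that choose there the targets $1$ and $-1$ respectively. Let $m^\pm$ be their flows, and $m^*=\frac12(m^++m^-)$. Define the game by $g=v$ and
\[
F(t,x,\mu)=F_v(x)+\int e^{-(x-y)^2}(\mu-m^*_t)(dy).
\]
This cost is strictly monotone, because the Gaussian kernel is strictly positive definite.

Suppose that $(\zeta,m)$ is a Markovian solution. Identifying feedbacks with the controls they define, we follow the uniqueness argument of \cite{LL}:
\begin{align*}
0&\ge J^m(\zeta)-\tfrac12\big(J^m(\zeta^+)+J^m(\zeta^-)\big)\\
&=J^{m^*}(\zeta)-\inf J^{m^*}+\int_0^T\!\!\iint e^{-(x-y)^2}(m_t-m^*_t)(dx)\,(m_t-m^*_t)(dy)\,dt .
\end{align*}
So $m=m^*$, and $\zeta$ is optimal for $m^*$. By Lemma \ref{lem:law}, for a.e.\ $t$ the measures $m^\pm_t$ are equivalent to Lebesgue measure. By \eqref{eq:regret}, for a.e.\ $(t,x)$ we have $\zeta=\zeta^+=\zeta^-$ if $x\notin I$, and $\tau:=x+\zeta\in\{-1,1\}$ if $x\in I$.

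Let $\psi$ be smooth with compact support in the interior of $I$. Put $\phi(x)=\int_{-\infty}^x\psi$ and $s=\int\psi$. For $x\in I$ and $y=\pm1$,
\[
D_{y-x}\phi(x)=y\Big(\frac s2-\psi(x)\Big)+\Big(\frac s2-\phi(x)+x\psi(x)\Big).
\]
Write It\^o's formula for $\phi$ under $\zeta$, and subtract the average of the same formula under $\zeta^+$ and $\zeta^-$. Since $m=m^*$, only the term containing $y$ survives. For a.e.\ $t$ we obtain
\[
\int_I\Big(\frac s2-\psi\Big)\,d\pi_t=0,\qquad\pi_t:=\tau\,(m^+_t+m^-_t)-(m^+_t-m^-_t)\ \text{ on }I .
\]
Using a countable dense family of functions $\psi$, we find that $\pi_t=\frac12\pi_t(I)\,dx$ for a.e.\ $t$. As $I$ has length $1$, this forces $\pi_t=0$. But $\pi_t=2m^-_t$ on $\{\tau=1\}$ and $\pi_t=-2m^+_t$ on $\{\tau=-1\}$. Both sets are therefore null, although together they cover almost all of $I$. This is a contradiction.
\end{proof}

\begin{remark}
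If a fair coin is available at time $0$, using it to choose between $\zeta^+$ and $\zeta^-$ gives a non-Markovian solution of this game. Note also that the set $\{(b,\sigma^2,\beta(a),y):a\in A,\ y\ge f\}$ is convex at every $(t,x,\mu)$. This is the literal analogue of the condition that gives Markovian solutions for controlled diffusions \cite{La}. The example shows that it is not sufficient when the jump size is controlled; compare \cite[Section 5]{BCD2}. The reason is that the generator is not affine in $\beta$.
\end{remark}

The last result shows that some balance between the two directions of jump, such as \eqref{eq:bal}, is needed for rigidity.

\begin{proposition}\label{prop:Ck}
For every integer $j\ge2$ there is a game satisfying Assumption \ref{ass:1}, with $c\in C^{j+1}$ and $c''\ge1$, that has a Lipschitz solution whose jump size is positive on $(-1,1)$.
\end{proposition}

\begin{proof}
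Take $A=[-1,1]$, a constant $B\ge1$, and
\[
c(z)=\frac{z^2}2+\frac{(z^+)^{j+2}+B^j(z^-)^{j+2}}{j+2},\qquad h(x)=\tfrac12(1-|x|)^+ .
\]
Choose $v$ such that $v''$ is Lipschitz and compactly supported, $v''=-1-h^j$ on $[-3,3]$, and $v''\ge-1$ elsewhere. Let $F=F_v$ as in \eqref{eq:rev}, $g=v$, and $G(x,z)=-c(z)-D_zv(x)$. There is no interaction, so any Borel maximizer of $G$ is a solution.

If $|x|\ge2$, then $v''\ge-1$ on $[x-1,x+1]$, so $z=0$ is optimal. Let $|x|\le2$, and put $S(x,z)=(\int_0^1h(x+sz)^jds)^{1/j}$. By Minkowski's inequality, $S$ is $\frac12$-Lipschitz in each variable. Also $S(x,0)=h(x)$ and $0\le S\le\frac12$. We compute
\[
\partial_zG=z\,(S^j-z^j)\quad(z>0),\qquad\partial_zG=z\,(S^j-B^j|z|^j)\quad(z<0).
\]
Hence $G(x,\cdot)$ is maximized over $[0,1]$ at the unique fixed point $\zeta(x)$ of $S(x,\cdot)$. The function $\zeta$ is $1$-Lipschitz, and it is positive exactly when $|x|<1$.

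It remains to exclude negative jumps. Write $h=h(x)$. For $0\le z\le h/2$ we have $S\ge3h/4$, so
\[
G(x,\zeta(x))\ge G(x,h/2)\ge\tfrac18\big((3/4)^j-2^{-j}\big)h^{j+2}.
\]
For $z<0$, the gain does not increase with $|z|$ once $|z|\ge2h/B$, and before that point $S\le2h$. So $G(x,z)\le2^{j+1}B^{-2}h^{j+2}$ for all $z<0$. If $B$ is large enough, depending only on $j$, then $\zeta(x)$ is a global maximizer for every $x$.
\end{proof}

\begin{remark}
Two questions remain open. The proof of Proposition \ref{prop:static} uses the order of the real line, and we do not know whether it extends to general radial costs in higher dimension. We also have no counterpart of Theorem \ref{thm:ex} for non-quadratic costs.
\end{remark}

\end{document}
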